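\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\X}{\mathbf X}
\newcommand{\rk}{\operatorname{rank}}

\title{Exact Anti-symmetric Representation in Dimension $d\ge2$ Takes\\ $d(N-1)$ Vandermonde Terms of Continuous Real One-Particle Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fermionic wave functions are continuous and anti-symmetric (AS). \citet{ye} write every such function of $N$ particles in $\R^d$ as a sum of $dN+1$ normalized Vandermonde determinants of linear projections, each multiplied by a symmetric factor. We determine how many terms are needed when the projections are replaced by \emph{arbitrary continuous real functions of one particle}. For all $d,N\ge2$ the answer is exactly $d(N-1)$, which linear projections already attain. For $N\ge7$, almost every wave function in a large enough harmonic-oscillator basis needs all $d(N-1)$ terms for exact representation, even if the features are fitted to it. In contrast, $(d-1)(N-1)+1$ linear projections, tuned to the target and the accuracy, suffice for uniform approximation on compact sets. The count $d(N-1)$ is also optimal for universal bases of continuous real pair products with subanalytic zero sets. On compact metric spaces of dimension $d\ge2$, the optimal number of features lies between $d(N-1)$ and $dN+1$, and both ends occur.
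\end{abstract}

\section{Introduction}

The properties of molecules and solids are determined by many-electron wave functions, which change sign when two electrons of equal spin are exchanged. Variational Monte Carlo searches for them within a parametrized family \citep{foulkes}. The way in which that family enforces the sign change affects both what it can express and what each sample costs.

Neural wave functions usually enforce it through determinants \citep{pfau,hermann}, at a cost of $\mathcal O(N^3)$ for $N$ particles. Cheaper layers have been built from products over pairs \citep{han,pang} and from sorting \citep{sortlet}. One such layer has a restricted zero set, so several have to be added together, and the saving depends on how many.

\citet{hutter} showed that one sorted determinant represents every anti-symmetric continuous (ASC) function on the line. \citet{ye} extended this to $\R^d$ by projecting onto lines. Their key lemma supplies $dN+1$ directions such that any $N$ distinct points stay distinct along at least one of them, and each direction contributes one Vandermonde term. This improved the $\mathcal O(dN^2)$ directions of \citet{chen}, and it is the bound on which the Fermi Sets architecture rests for $d\ge3$ \citep{fu}. For linear projections the sharp count is known to be $d(N-1)$ \citep{bw,dym}.

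However, the construction never uses linearity. Any continuous function $h:\R^d\to\R$, such as a trained network, can take the place of a projection. For \emph{symmetric} functions this freedom changes the order of growth. No fixed number of sorted linear projections determines all finite multisets \citep{mps}. Yet the sorted values of $2d+1$ continuous features determine every finite multiset in the cube, by the superposition theorem of \citet{kolmogorov}. It is natural to hope for a similar gain in the anti-symmetric case.

In this work, we show that continuous real one-particle features do not save a single term. For all $d,N\ge2$, a universal family has at least $d(N-1)$ members. For $N\ge7$, this many are needed to represent even one generic wave function exactly, with features chosen for that function. We also show that $(d-1)(N-1)+1$ directions suffice for bounded configurations whose particles keep a fixed distance apart. Thus the last $N-2$ terms cannot be detected by any argument that tests a fixed compact family of collision-free configurations. Our proof instead uses dimension theory to locate a cluster adapted to the given features. We obtain corresponding bounds for subanalytic real pair products and for general compact domains. The lower bounds do not apply to complex features, to features that depend on all particles, or to general Slater determinants.

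\section{Preliminary}

Throughout, $d,N\ge2$, and $\X=(X_1,\ldots,X_N)\in\R^{N\times d}$ is a configuration. We write $[K]=\{1,\ldots,K\}$ and $p_k$ for the $k$-th prime. The dimension of a metric space is its covering dimension \citep{hw}.

\paragraph{Anti-Symmetry.}
A function $\Psi:\R^{N\times d}\to\mathbb C$ is AS if exchanging two particles reverses its sign. It then vanishes on the collision set $\Omega=\{\X: X_i=X_j\text{ for some }i\ne j\}$.

\paragraph{Vandermonde terms.}
A \emph{feature} is a continuous function $h:\R^d\to\R$. Its Vandermonde determinant is
\[
\tilde f_h(\X)=\prod_{i<j}\bigl(h(X_i)-h(X_j)\bigr).
\]
An \emph{$h$-term} is any function $\R^{N\times d}\to\mathbb C$ that vanishes wherever $\tilde f_h$ does. We require no regularity, so that the lower bounds cover several architectures at once. Examples are $\tilde f_h$ times an arbitrary factor, a Slater determinant whose orbitals are functions of $h$, and a determinant obtained by sorting along $h$ as in Theorem~2 of \citet{ye}.

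We let $\rk(\Psi)$ be the least $K$ for which $\Psi=t_1+\cdots+t_K$, where $t_k$ is an $h_k$-term for some feature $h_k$. Here the features may depend on $\Psi$.

\paragraph{Representing ASC Functions.}
Call $h_1,\ldots,h_K$ a \emph{support set} if the common zero set of the $\tilde f_{h_k}$ is $\Omega$. Equivalently, every set of $N$ points is mapped injectively by some $h_k$. Given a support set, the construction of \citet{ye} puts $f_k=0$ on $\Omega$ and
\begin{equation}\label{eq:ansatz}
f_k=\frac{\tilde f_{h_k}}{\bigl(\sum_l\tilde f_{h_l}^2\bigr)^{1/2}}\ \text{ off }\Omega,\qquad g_k=f_k\Psi,\qquad\text{so that}\qquad\Psi=\sum_{k=1}^Kf_kg_k .
\end{equation}
For ASC $\Psi$, each $g_k$ is symmetric. It is continuous because $|f_k|\le1$ and $\Psi$ vanishes on $\Omega$.

Over finite fields, linear support sets are called linear perfect hash families. \citet{bw} proved that they have at least $d(N-1)$ members, and that this is attained over large fields. \citet{dym} use $d(N-1)$ real directions to build weighted frames. We regard the linear case as known.

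For nonlinear features, \citet{sortlet} rule out a single Vandermonde term by counting nodal domains. Applying the Borsuk--Ulam theorem to disjoint pairs of particles gives $K>(d-1)\lfloor N/2\rfloor$, which for $d=3$ is about a third of the linear count. This leaves the following question.

\noindent\textit{How far can the number of terms in \eqref{eq:ansatz} be reduced by choosing nonlinear features?}

\section{Optimal Vandermonde Representation}

\paragraph{AS basis.}
A continuous feature need not resemble a linear one at any scale, so the question cannot be settled by linearization. Our main tool is the following lemma. We state it for general spaces; the case to keep in mind is $Y=[0,1]^d$.

\begin{lemma}[Two Anchors]\label{anchor}
Let $Y$ be a nonempty compact metric space in which every nonempty open set has dimension at least $d\ge2$. Let $h_1,\ldots,h_K:Y\to\R$ be continuous. Then there are distinct points $A,B\in Y$, an integer $0\le m\le K/d$, and sets $C_1,\ldots,C_m\subset Y\setminus\{A,B\}$ of $2^d-2$ points each, with the following property. For every choice of $x_j\in C_j$, no $h_k$ is injective on the set $\{A,B,x_1,\ldots,x_m\}$.
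\end{lemma}

The proof, given in Appendix~\ref{app:anchor}, rests on a dichotomy. If the joint image of some $d$ features contains a box, we restrict attention to the preimage of that box. Whichever anchors $A,B$ are later chosen there, one new point can copy some of these $d$ values from $A$ and the rest from $B$. When no such group of features is left, a projection theorem of \citet{nobeling} shows that the joint image of \emph{all} remaining features has dimension less than $d$. They then agree at two distinct points, which we take as the anchors.

\paragraph{Continuous anti-symmetric ansatz.}
Lemma~\ref{anchor} gives the exact size of a smallest universal basis.

\begin{theorem}[Optimal Universality]\label{thm:main}
Let $d,N\ge2$. The smallest support set of continuous real features on $\R^d$ has exactly $d(N-1)$ members. More precisely:
\begin{enumerate}
\item[(a)] For any $K<d(N-1)$ features $h_1,\ldots,h_K$, there is $\X^*\notin\Omega$ at which all $h_k$-terms vanish. In particular, some AS polynomial is not even a pointwise limit of sums of such terms.
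\item[(b)] Let $\theta_k=p_k^{1/d}$ and $y_k=(1,\theta_k,\ldots,\theta_k^{d-1})$. The features $h_k(x)=y_k^\top x$, for $k\in[d(N-1)]$, form a support set. With them, \eqref{eq:ansatz} represents every ASC function.
\end{enumerate}
\end{theorem}

Part (a) is the new statement. Part (b) adapts the field-tower construction of \citet{bw}.

\begin{proof}
(a) Apply Lemma~\ref{anchor} to $Y=[0,1]^d$. Since $m\le K/d<N-1$, we obtain a set of at most $N$ points on which no $h_k$ is injective. Enlarge it to $N$ distinct points and call the result $\X^*$. For the last claim, take $\tilde f_h$ for a linear $h$ that is injective on $\X^*$.

(b) Put $K=d(N-1)$ and $\mathbb F_k=\Q(\theta_1,\ldots,\theta_k)$. By \citet{besicovitch}, $\mathbb F_k$ has degree $d^k$ over $\Q$. Hence the entries of $y_k$ are linearly independent over $\mathbb F_{k-1}$.

Suppose that $\X\notin\Omega$ satisfies $y_k^\top(X_{i_k}-X_{j_k})=0$ for every $k$, with $i_k\neq j_k$. Translate it so that $X_N=0$. Let
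\[
W_k=\{\mathbf Z\in\R^{N\times d}: Z_N=0\text{ and }y_l^\top(Z_{i_l}-Z_{j_l})=0\text{ for all }l\le k\}.
\]
Then $\dim W_0=K$, every $W_k$ contains $\X$, and $W_{k-1}$ has a basis with entries in $\mathbb F_{k-1}$. If $W_k=W_{k-1}$, linear independence forces $Z_{i_k}=Z_{j_k}$ for every vector of this basis. This would give $X_{i_k}=X_{j_k}$, which is false. So the dimension drops at every step, and $W_K=\{0\}$. Thus $\X=0\in\Omega$, a contradiction.
\end{proof}

\paragraph{Features fitted to the wave function.}
The configuration $\X^*$ depends on the features. If they are trained for one target $\Psi$, one could try to move all of their common zeros into the zero set of $\Psi$. For a typical target this saves nothing.

Let $\mathcal H_L$ be the real span of the Slater determinants $\det[\varphi_j(X_i)]$ whose orbitals have the form $\varphi(x)=P(x)e^{-\|x\|^2/2}$, with $P$ a real polynomial of degree at most $L$. This is the finite-dimensional space of all real AS states in a truncated harmonic-oscillator basis.

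\begin{theorem}[Generic Rank]\label{thm:generic}
Let $d\ge2$, $N\ge7$ and $L\ge2^dN$. Then $\rk(\Psi)=d(N-1)$ for Lebesgue-almost every $\Psi\in\mathcal H_L$.
\end{theorem}

Features range over an infinite-dimensional space, so their parameters cannot be counted. Lemma~\ref{anchor} removes them from the problem. Apart from a simpler degenerate case, it yields $\mathcal O_d(N)$ points such that $\Psi$ vanishes on exponentially many of their $N$-point subsets. A generic $\Psi$ admits no such points. Appendix~\ref{app:generic} gives the details.

\paragraph{Exact and approximate representation.}
The count changes if the features may also depend on an error tolerance. For $\lambda>0$ let
\[
E_\lambda=\{\X:\ \|X_i\|\le\lambda\text{ and }\|X_i-X_j\|\ge1/\lambda\text{ for all }i\ne j\}.
\]

\begin{theorem}[Fixed Resolution]\label{thm:approx}
Let $d,N\ge2$ and $K=(d-1)(N-1)+1$. For $0<\varepsilon<1$ and $k\in[K]$, put
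\[
h_k^\varepsilon(x)=(1,\tau_k,\ldots,\tau_k^{d-1})\cdot x,\qquad\tau_k=\varepsilon^{\log p_k}.
\]
\begin{enumerate}
\item[(a)] For every $\lambda$ there is $\varepsilon_0(\lambda)\in(0,1)$ such that the $\tilde f_{h_k^\varepsilon}$ have no common zero in $E_\lambda$ when $\varepsilon\le\varepsilon_0(\lambda)$.
\item[(b)] For every ASC function $\Psi$, compact set $\mathcal K$ and $\eta>0$, there are $\varepsilon$ and continuous symmetric functions $g_k$ such that $\bigl|\Psi-\sum_k\tilde f_{h_k^\varepsilon}g_k\bigr|\le\eta$ on $\mathcal K$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. In three dimensions, the wave functions of Theorem~\ref{thm:generic} therefore need $3N-3$ terms for exact representation, although they are locally uniform limits of sums of $2N-1$ terms.

The number $(d-1)(N-1)$ is also the dimension of the standard cell model for collision-free configurations \citep{bz}. Theorem~\ref{thm:approx} shows that an obstruction carried by a fixed compact model of this kind cannot reach the bound of Theorem~\ref{thm:main} when $N\ge3$.

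It also shows that the restriction to one-particle features is needed. For $\X\notin\Omega$, let $\Lambda(\X)$ be the least $\lambda$ with $\X\in E_\lambda$; this is a continuous symmetric function. We may take $\varepsilon_0$ nonincreasing and choose a continuous function $e$ with $0<e\le\varepsilon_0$. Setting $\varepsilon=e(\Lambda(\X))$ gives $(d-1)(N-1)+1$ determinants that are continuous, AS and without common zero off $\Omega$. With these, \eqref{eq:ansatz} is exact.

\paragraph{Representation via Pair Products.}
\citet{han} and \citet{fu} replace $h(X_i)-h(X_j)$ by a learned function $F(X_i,X_j)$. Under a mild condition, the optimal count for real $F$ is the same. We ask that the zero set of $F$ be subanalytic \citep{bm}. This holds for real-analytic functions and for finite networks with ReLU or analytic activations.

\begin{theorem}[Pair Products]\label{thm:pair}
Let $d,N\ge2$. Let $F_1,\ldots,F_K:\R^d\times\R^d\to\R$ be continuous, with subanalytic zero sets and $F_k(x,x')=-F_k(x',x)$. If $K<d(N-1)$, then the products $\prod_{i<j}F_k(X_i,X_j)$ have a common zero outside $\Omega$.
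\end{theorem}

This is sharp by Theorem~\ref{thm:main}(b). The proof, in Appendix~\ref{app:pair}, replaces the boxes of Lemma~\ref{anchor} by a degree argument.

\paragraph{General domains.}
Particles may also live on a torus, a sphere or another compact metric space $\mathcal X$. Let $\kappa_N(\mathcal X)$ be the least number of continuous real functions on $\mathcal X$ such that every $N$-point subset is mapped injectively by one of them.

\begin{theorem}[General Domains]\label{thm:domain}
Let $N\ge2$, and let $\mathcal X$ be a compact metric space of finite dimension $d\ge2$. Then
\[
d(N-1)\le\kappa_N(\mathcal X)\le dN+1 .
\]
The lower bound is attained by $[0,1]^d$, and the upper bound by the universal $d$-dimensional Menger compactum.
\end{theorem}

See Appendix~\ref{app:domain}. Thus the original count $dN+1$ of \citet{ye} is the best bound that depends only on $N$ and the dimension of the domain.

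Two recent results use far fewer terms under different hypotheses. For $d=2$, the complex feature $x_1+\mathrm ix_2$ is injective, so a bounded number of terms suffices \citep{fu}. For $d\le3$, one complex Vandermonde determinant times symmetric factors is dense in the Sobolev space $H^1$ of AS functions \citep{cr}. That norm allows the wave function to be cut off near a zero set of codimension two, whereas exact representation does not.

\section{Conclusion}

For $d\ge2$, exact universal representation by Vandermonde terms of continuous real one-particle features takes $d(N-1)$ terms. For $N\ge7$, a generic wave function already needs all of them. The $dN+1$ terms of \citet{ye} can therefore be reduced by exactly $d+1$ within this class, and a larger saving in exact representation requires a different kind of basis. We leave open whether Theorem~\ref{thm:pair} holds without the subanalytic hypothesis, and what the exact count is for continuous complex features when $d\ge3$.

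\appendix

\section{Proof of Lemma \ref{anchor}}\label{app:anchor}

We use two standard facts \citep{hw}. A continuous injection of a compact metric space is a homeomorphism onto its image, so it preserves dimension. Also, the set of points of $\R^n$ with at most $d-1$ rational coordinates has dimension at most $d-1$. The second fact gives a short proof of N\"obeling's projection theorem, which we include for completeness.

\begin{lemma}[N\"obeling]\label{proj}
Let $Z\subset\R^n$ be compact. Suppose that the coordinate projection $\pi_S(Z)\subset\R^S$ has empty interior for every $S\subset[n]$ with $|S|=d$. Then $\dim Z\le d-1$.
\end{lemma}

\begin{proof}
For each such $S$ and each $r\in\Q^S$, the set $\{a\in\R^n:\pi_S(a)+r\in\pi_S(Z)\}$ is closed and nowhere dense. By Baire's theorem, some $a$ lies in none of these countably many sets. Then every point of $Z-a$ has at most $d-1$ rational coordinates.
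\end{proof}

\begin{proof}[Proof of Lemma~\ref{anchor}]
For $S\subset[K]$, write $H_S=(h_k)_{k\in S}:Y\to\R^S$. An open box is a product of nonempty open intervals.

\textbf{a. Grouping the features.}
Start with $V=Y$ and $T=[K]$. Suppose some $S\subset T$ with $|S|=d$ is such that $H_S(V)$ has nonempty interior. Choose an open box $Q\subset H_S(V)$, and replace
\[
V\ \text{ by }\ V\cap H_S^{-1}(Q),\qquad T\ \text{ by }\ T\setminus S .
\]
The new $V$ is open and nonempty. Repeat until no such $S$ exists.

The process stops after $m\le K/d$ rounds. It produces a partition $[K]=S_1\sqcup\cdots\sqcup S_m\sqcup T$, open boxes $Q_j$, and a nonempty open set $V$. Since $V$ only shrinks,
\begin{equation}\label{eq:box}
H_{S_j}(V)\subset Q_j\subset H_{S_j}(Y)\qquad\text{for all }j\in[m].
\end{equation}

\textbf{b. Choosing the anchors.}
Let $D\subset V$ be a compact set with nonempty interior in $Y$, so that $\dim D\ge d$. Because the process has stopped, $H_S(D)$ has empty interior for every $S\subset T$ with $|S|=d$. Lemma~\ref{proj} gives $\dim H_T(D)\le d-1$; this is also clear when $|T|<d$. Hence $H_T$ is not injective on $D$. Choose distinct $A,B\in V$ with $h_k(A)=h_k(B)$ for all $k\in T$.

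\textbf{c. One point for each group.}
Fix $j\in[m]$, and put $a=H_{S_j}(A)$ and $b=H_{S_j}(B)$. Both lie in $Q_j$ by \eqref{eq:box}. Consider
\[
R_j=\bigl\{z\in Q_j\setminus\{a,b\}:\ z_k\in\{a_k,b_k\}\text{ for every }k\in S_j\text{ with }a_k\ne b_k\bigr\}.
\]
Since $Q_j$ is a box, it contains every vector whose coordinates are taken from $a$ or $b$. If $a$ and $b$ differ in all $d$ coordinates, then $|R_j|=2^d-2$. Otherwise some coordinate is free to vary in an interval, and $R_j$ is infinite.

Pick $2^d-2$ elements of $R_j$. By \eqref{eq:box}, each has a preimage in $Y$ under $H_{S_j}$. Let $C_j$ consist of one preimage of each. These points are distinct, and they differ from $A$ and $B$ because $a,b\notin R_j$.

Now let $x_j\in C_j$ for each $j$, and let $k\in[K]$. If $h_k(A)=h_k(B)$, then $h_k$ is not injective on $\{A,B\}$. Otherwise $k\in S_j$ for some $j$, and $h_k(x_j)$ equals $h_k(A)$ or $h_k(B)$. As $x_j\notin\{A,B\}$, the function $h_k$ is again not injective.
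\end{proof}

\section{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Theorem~\ref{thm:main}(b) gives $\rk(\Psi)\le d(N-1)$ for every $\Psi\in\mathcal H_L$. We show that the functions of smaller rank form a null set. Put $c=2^d-2$, and note that $c\ge d\ge2$.

\textbf{a. Eliminating the features.}
Suppose that $\Psi$ is a sum of terms for $K<d(N-1)$ features. Then $\Psi$ vanishes at every configuration on which none of these features is injective. Lemma~\ref{anchor} gives $A,B,C_1,\ldots,C_m$ with $m\le N-2$. We claim that one of the following holds.
\begin{enumerate}
\item[(i)] There are distinct $X_1,\ldots,X_{N-1}$ with $\Psi(X_1,\ldots,X_{N-1},x)=0$ for all $x\in\R^d$.
\item[(ii)] There are $M=2+c(N-2)$ distinct points $A$, $B$ and $x_{j,s}$, for $j\in[N-2]$ and $s\in[c]$, such that
\[
\Psi(A,B,x_{1,s_1},\ldots,x_{N-2,s_{N-2}})=0\qquad\text{for all }(s_1,\ldots,s_{N-2})\in[c]^{N-2}.
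\]
\end{enumerate}
Indeed, if $m<N-2$ or two of the sets $C_j$ intersect, then some set $\{A,B,x_1,\ldots,x_m\}$ has at most $N-1$ points. Enlarging it to $N-1$ points gives (i). Otherwise (ii) holds. Neither condition mentions the features.

\textbf{b. Independence of evaluations.}
Let $Z\subset\R^d$ have at most $L+1$ points. For $z\in Z$, a product of $|Z|-1$ affine functions gives a polynomial $P_z$ that is nonzero at $z$ and vanishes on $Z\setminus\{z\}$. For an $N$-point subset $I\subset Z$, form the Slater determinant with orbitals $P_z(x)e^{-\|x\|^2/2}$, $z\in I$. It lies in $\mathcal H_L$, is nonzero at $I$, and vanishes at every other $N$-point subset of $Z$. So evaluations at distinct $N$-point subsets of $Z$, each taken in any order, are linearly independent functionals on $\mathcal H_L$.

\textbf{c. Counting dimensions.}
We use the easy case of Sard's theorem, as \citet{ye} do for directions. Let $O\subset\R^n$ be open. Let $\mathcal E_w:\mathcal H_L\to\R^r$ be surjective linear maps depending smoothly on $w\in O$, where $r>n$. Then $\{(w,\Psi):\mathcal E_w\Psi=0\}$ is a smooth manifold of dimension
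\[
n+\dim\mathcal H_L-r<\dim\mathcal H_L .
\]
Its projection $\bigcup_w\ker\mathcal E_w$ is therefore null.

For (i), take $n=d(N-1)$ and $r=n+1$, and fix a set $Z_0$ of $r+N-1$ points. For each $r$-point subset $J\subset Z_0$, let $O$ be the set of tuples $w$ of $N-1$ distinct points outside $J$, and put $\mathcal E_w\Psi=(\Psi(w,z))_{z\in J}$. These evaluations involve $(d+1)(N-1)+1\le L$ points, so $\mathcal E_w$ is surjective by part b. Every tuple of $N-1$ points avoids some $J$. Hence the functions satisfying (i) lie in a finite union of null sets.

For (ii), let $O$ be the set of tuples of $M$ distinct points, and let $\mathcal E_w$ list the $r=c^{N-2}$ evaluations in (ii). Since $M\le c(N-1)\le L$, part b shows that $\mathcal E_w$ is surjective. For $N\ge7$ we have $N-1<2^{N-4}\le c^{N-4}$, and so
\[
n=dM\le c^2(N-1)<c^{N-2}=r .
\]
Hence the functions satisfying (ii) also form a null set. \qed

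\section{Proof of Theorem \ref{thm:approx}}\label{app:approx}

We compare orders of magnitude in $\varepsilon$, as is usual in tropical geometry \citep{tropical}. Index the coordinates of $\R^d$ by $l=0,\ldots,d-1$.

\textbf{a. No common zero in $E_\lambda$.}
Suppose the claim fails. Then there are $\varepsilon_n\to0$ and common zeros $\X^n\in E_\lambda$ for these parameters. After passing to a subsequence, there are fixed pairs $i_k\ne j_k$ with
\begin{equation}\label{eq:root}
\sum_{l=0}^{d-1}\varepsilon_n^{\,l\log p_k}\bigl(X^n_{i_k,l}-X^n_{j_k,l}\bigr)=0\qquad\text{for all }k\in[K]\text{ and all }n .
\end{equation}
We may also assume that all the limits
\[
v_l(i,j)=\lim_{n\to\infty}\frac{\log|X^n_{i,l}-X^n_{j,l}|}{\log\varepsilon_n}\in[0,\infty]
\]
exist, with the convention $\log0=-\infty$. They are nonnegative because the configurations are bounded.

The triangle inequality gives $v_l(i,j)\ge\min\{v_l(i,i'),v_l(i',j)\}$. So for each $s\in[0,\infty]$, the relation $v_l(i,j)\ge s$ is an equivalence relation on $[N]$. If $v_l$ takes the finite values $s_1<\cdots<s_q$, then the partitions belonging to $s_1,\ldots,s_q,\infty$ are successively strictly finer. Thus $q\le N-1$.

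Let $\Gamma$ be the $\Q$-span of the finite values of $v_0,\ldots,v_{d-2}$, leaving out $v_{d-1}$. Then
\[
\dim_\Q\Gamma\le(d-1)(N-1)<K .
\]

Fix $k$, and put $s=\log p_k>0$ and $w_l=v_l(i_k,j_k)$. The two particles stay at distance at least $1/\lambda$, so $w_{l_0}=0$ for some $l_0$. Hence $\min_l(w_l+ls)$ is finite. If this minimum were attained only once, the corresponding summand of \eqref{eq:root} would dominate the others for large $n$, and the sum could not vanish. So it is attained at two indices $l<l'$.

We have $w_l\in\Gamma$ because $l\le d-2$. If $l'\le d-2$, then also $w_{l'}\in\Gamma$. If $l'=d-1$, minimality gives
\[
w_{d-1}+(d-1)s\le w_{l_0}+l_0s\le(d-1)s,
\]
so $w_{l'}=0\in\Gamma$. In both cases $\log p_k=(w_l-w_{l'})/(l'-l)\in\Gamma$.

By unique factorization, $\log p_1,\ldots,\log p_K$ are linearly independent over $\Q$. This contradicts $\dim_\Q\Gamma<K$.

\textbf{b. Approximation.}
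The function $\Psi$ is uniformly continuous on bounded sets and vanishes on $\Omega$. So for large $\lambda$ we have $|\Psi|\le\eta$ on $\mathcal K\setminus E_\lambda$. Choose a continuous symmetric function $\chi$ with values in $[0,1]$, equal to $1$ on $E_\lambda$ and supported in $E_{2\lambda}$. Take $\varepsilon=\varepsilon_0(2\lambda)$ and set
\[
g_k=\frac{\chi\,\Psi\,\tilde f_{h_k^\varepsilon}}{\sum_l\tilde f_{h_l^\varepsilon}^{\,2}}\ \text{ on }E_{2\lambda},\qquad g_k=0\ \text{ elsewhere}.
\]
By part a, the denominator is positive on a neighborhood of $E_{2\lambda}$. So $g_k$ is continuous and symmetric. Finally $\sum_k\tilde f_{h_k^\varepsilon}g_k=\chi\Psi$, which is within $\eta$ of $\Psi$ on $\mathcal K$. \qed

\section{Proof of Theorem \ref{thm:pair}}\label{app:pair}

Say that a set of points \emph{cancels} $k$ if $F_k$ vanishes on some pair of distinct points of the set. Write $F_S=(F_k)_{k\in S}$.

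We use the following properties of subanalytic sets \citep{bm}. They are closed under finite intersections and differences, and projections of bounded subanalytic sets are subanalytic. A subanalytic subset of $\R^d$ with empty interior is nowhere dense.

\begin{lemma}\label{ball}
Let $S\subset[K]$ with $|S|=d$. Every open ball $U\subset\R^d$ contains an open ball $V$ with the following property. For all distinct $A,B\in V$, there is $x\in\R^d$ such that $\{A,B,x\}$ cancels every $k\in S$.
\end{lemma}

\begin{proof}
The set
\[
Z=\{A\in U: F_S(x,A)=0\text{ for some }x\in U\setminus\{A\}\}
\]
is subanalytic. If it contains an open ball, take that ball as $V$.

Otherwise $Z$ is nowhere dense, so $U\setminus Z$ contains a closed ball $D$, with center $a$ and radius $r>0$. Then $F_S(x,x')\ne0$ for all distinct $x,x'\in D$. Consider the homotopy
\[
u\mapsto F_S(a+ru,\ a-tru),\qquad u\in\mathbb S^{d-1},\quad 0\le t\le1 .
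\]
It never vanishes, and at $t=1$ it is an odd map. Odd maps $\mathbb S^{d-1}\to\R^d\setminus\{0\}$ have odd degree by Borsuk's theorem. So $F_S(\cdot,a)$ has nonzero degree on $\partial D$.

The degree is unchanged by small uniform perturbations on $\partial D$. Hence there are an open ball $V\subset D$ around $a$ and a number $\mu>0$ such that the system
\begin{equation}\label{eq:system}
F_k(x,P_k)=b_k\qquad(k\in S)
\end{equation}
has a solution $x\in D$ whenever all $P_k\in V$ and $\|b\|<\mu$.

Let $A,B\in V$ be distinct, and put $S'=\{k\in S:F_k(A,B)\ne0\}$. The pair $\{A,B\}$ already cancels every index in $S\setminus S'$. If $S'$ is empty, any $x$ will do.

If $|S'|\ge2$, solve \eqref{eq:system} with $b=0$ and $P_k\in\{A,B\}$, using each of $A$ and $B$ for at least one index in $S'$. An index of $S'$ with $P_k=B$ shows that $x\ne A$, and one with $P_k=A$ shows that $x\ne B$. So every $k\in S$ is cancelled.

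If $S'=\{l\}$, solve \eqref{eq:system} with all $P_k=A$ and a small $b\ne0$ satisfying $b_l=0$. Such a $b$ exists since $d\ge2$. Then $x\ne A$, because $F_S(A,A)=0\ne b$. So $\{A,x\}$ cancels $l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pair}]
By adding zero functions, we may assume that $K=d(N-1)-1$. Partition $[K]$ into sets $S_1,\ldots,S_{N-2}$ of size $d$ and a set $T$ of size $d-1$. Applying Lemma~\ref{ball} to the $S_j$ in turn gives one ball $V$ that has the stated property for all of them.

Let $a$ be the center of $V$, and let $r>0$ be smaller than its radius. The map $u\mapsto F_T(a+ru,a-ru)$ from $\mathbb S^{d-1}$ to $\R^{d-1}$ is odd, so it has a zero by the Borsuk--Ulam theorem. This gives distinct $A,B\in V$ that cancel every index in $T$.

Add one point for each $S_j$, using Lemma~\ref{ball}. The resulting set has at most $N$ points and cancels every index. Enlarging it to $N$ points gives the required common zero.
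\end{proof}

\section{Proof of Theorem \ref{thm:domain}}\label{app:domain}

\textbf{a. Lower bound.}
We use the sum theorem \citep{hw}: in a separable metric space, a countable union of $F_\sigma$ sets of dimension less than $d$ has dimension less than $d$.

Let $G$ be the union of all open subsets of $\mathcal X$ of dimension less than $d$. Countably many of them cover $G$, so $\dim G<d$. Hence $Y=\mathcal X\setminus G$ is compact and nonempty. Suppose that $O\subset\mathcal X$ is open and $\dim(O\cap Y)<d$. The sum theorem gives $\dim O<d$, so $O\subset G$ and $O\cap Y$ is empty. Thus $Y$ satisfies the hypothesis of Lemma~\ref{anchor}.

For $K<d(N-1)$ functions, that lemma gives at most $N$ points on which none is injective. Since $\mathcal X$ is infinite, we can enlarge this set to exactly $N$ points.

\textbf{b. Upper bound.}
We follow the usual category proof of Kolmogorov's superposition theorem. Let $K=dN+1$. For $\delta>0$, let $\mathcal G_\delta\subset C(\mathcal X,\R)^K$ consist of the tuples $(h_k)$ such that any $N$ points at pairwise distance at least $\delta$ are mapped injectively by some $h_k$. Such configurations form a compact set, so $\mathcal G_\delta$ is open.

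To see that it is dense, we use Theorem~1 of \citet{ostrand}. For every $\tau>0$, it gives $K$ finite families of closed sets of diameter less than $\tau$. The members of each family are pairwise disjoint, and each point of $\mathcal X$ is missed by at most $d$ families.

Given $(h_k)$, take $\tau<\delta$ small. By uniform continuity and Tietze's theorem, an arbitrarily small perturbation makes $h_k$ constant on each member of the $k$-th family, with distinct constants. Any $N$ points are missed by at most $dN<K$ families in total, so some family covers all of them. If the points are at pairwise distance at least $\delta$, they lie in different members of that family, and the corresponding function separates them.

So $\mathcal G_\delta$ is open and dense. By Baire's theorem $\bigcap_{n\ge1}\mathcal G_{1/n}$ is nonempty, which proves $\kappa_N(\mathcal X)\le dN+1$.

\textbf{c. Both bounds are attained.}
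For the cube, use Theorem~\ref{thm:main}(b).

Let $Y$ be the universal $d$-dimensional Menger compactum. It has dimension $d$, and each of its nonempty open subsets contains a copy of $Y$, hence of every compact metric space of dimension at most $d$ \citep{engelking}. In particular, each such subset contains a copy of the $d$-skeleton of the $(2d+2)$-simplex. By the van Kampen--Flores theorem, this complex has no continuous injection into $\R^{2d}$ \citep{matousek}.

Take any $dN$ continuous real functions on $Y$. Run step a of Appendix~\ref{app:anchor} for at most $N-2$ rounds. If it stops earlier, choose the anchors as in step b. Otherwise exactly $2d$ indices remain in $T$. Then $H_T$ is not injective on $V$, and we again obtain distinct $A,B\in V$ with $H_T(A)=H_T(B)$.

Step c uses only these anchors and \eqref{eq:box}. It gives a set of at most $N$ points on which none of the functions is injective, and we enlarge this set to $N$ points. Therefore $\kappa_N(Y)=dN+1$. \qed

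\end{document}
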